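# Sharp Pazy-Type Theorems for Asymptotically Strict Pseudocontractive Mappings in the Intermediate Sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an asymptotically $\kappa$-strict pseudocontractive mapping in the intermediate sense, with sequence $\{\gamma_n\}$, on a closed convex subset of a real Hilbert space. Neither continuity nor the existence of a fixed point is assumed. We prove that $T^nx/n$ converges strongly if $\sum\sqrt{\bar\gamma_n}/n<\infty$, where $\bar\gamma_n$ is the mean of $\gamma_1,\dots,\gamma_n$. For nonincreasing $\{\gamma_n\}$ this condition is equivalent to $\sum\sqrt{\gamma_n}/n<\infty$, and it is optimal even for asymptotically nonexpansive mappings of the plane. The speed $\|T^nx\|/n$ converges if $\kappa=0$, if the dimension is at most three, or if $\sum\gamma_n/n<\infty$. For nonincreasing $\{\gamma_n\}$ there is a counterexample in every other case. When $\sum\gamma_n<\infty$, the Ishikawa iterates with the parameters of Zhao and He converge strongly, after normalization, to $\lim T^nx/n$.

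## 1. Introduction and Preliminaries

In what follows, $H$ is a real Hilbert space, $C$ is a nonempty subset of $H$, and $F(T)$ is the fixed point set of a mapping $T:C\to C$. When $C$ is closed and convex, $P_C$ is the metric projection onto $C$.

The mapping $T$ is *asymptotically $\kappa$-strict pseudocontractive in the intermediate sense with sequence* $\{\gamma_n\}$ if

$$\|T^nx-T^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(I-T^n)x-(I-T^n)y\|^2+c_n\tag{1.1}$$

for all $x,y\in C$ and $n\ge1$. Here, and whenever (1.1) is invoked, $\kappa\in[0,1)$ and $\{\gamma_n\}$, $\{c_n\}$ are nonnegative null sequences.

The case $\kappa=c_n=0$ gives the asymptotically nonexpansive mappings of Goebel and Kirk [1]. The intermediate sense is due to Bruck et al. [2]. The case $c_n=0$ was studied by Qihou [3] and by Kim and Xu [4], and the full class by Sahu et al. [5]. Zhao and He [6] considered the Ishikawa process

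$$x_1\in C,\qquad y_n=\beta_nT^nx_n+(1-\beta_n)x_n,\qquad x_{n+1}=\alpha_nT^ny_n+(1-\alpha_n)x_n\tag{1.2}$$

on a closed convex set, under the restrictions

$$0<a\le\alpha_n\le\beta_n\le b,\qquad 1-2b-2L_\kappa^2b^2>0,\qquad L_\kappa=\frac{\kappa+\sqrt{2-\kappa}}{1-\kappa}.\tag{1.3}$$

They proved weak convergence to a fixed point when $T$ is uniformly continuous, $\{\gamma_n\}$ and $\{c_n\}$ are summable, and $F(T)\neq\emptyset$.

The convergence theorems of [4–6] all presuppose a fixed point. For nonexpansive mappings, the basic result without that hypothesis is Pazy's theorem [7]: if $C$ is closed and convex, then $T^nx/n$ converges strongly to the element of least norm in the closure of $(T-I)(C)$. It was extended to Banach spaces by Reich [8] and by Kohlberg and Neyman [9], and to nonexpansive sequences by Djafari Rouhani [10]. See [11] for the case in which the limit is zero. These arguments compare points that are arbitrarily far apart under one fixed iterate, so a factor $1+\gamma_n>1$ destroys them. We know of no earlier version of Pazy's theorem that allows such factors, even for the class of [1].

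The purpose of this paper is to find how far Pazy's theorem extends to the class (1.1). Theorem 2.2 proves it on closed convex sets under the condition

$$\sum_{n=1}^\infty\frac{\sqrt{\bar\gamma_n}}{n}<\infty,\qquad\bar\gamma_n=\frac{\gamma_1+\dots+\gamma_n}{n}.\tag{1.4}$$

This holds for every summable $\{\gamma_n\}$, and also when $\gamma_n=O((\log n)^{-p})$ with $p>2$. Theorem 2.1 shows that $\|T^nx\|/n$ converges if $\kappa=0$, if $\dim H\le3$, or if $\sum\gamma_n/n<\infty$. Theorem 2.3 treats (1.2) under (1.3) and $\sum\gamma_n<\infty$, without a fixed point. Theorem 2.4 shows that Theorems 2.1 and 2.2 are optimal for nonincreasing $\{\gamma_n\}$ when $\dim H\geq2$. The change in dimension four comes from Whitney's phenomenon [12], in the form found by Kuiper [13] for double normals and by Ferry [14] for distance functions.

We write $X\lesssim Y$ if $X\le MY$, where $M$ depends only on fixed data such as $T$ or a chosen orbit. Put $d_nx=T^nx-x$ and $c=1+\sup_nc_n$. Expanding (1.1) gives

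$$2\langle d_nx-d_ny,x-y\rangle+(1-\kappa)\|d_nx-d_ny\|^2\le\gamma_n\|x-y\|^2+c.\tag{1.5}$$

The proofs rest on the lemmas below.

**Lemma 1.1** (see [5] and [6, Lemmas 1.5 and 1.6]). *If $T$ satisfies (1.1), there is $L$ such that*

$$\|T^nx-T^ny\|\le L\|x-y\|+L,\qquad x,y\in C,\ n\ge0.\tag{1.6}$$

*If $\gamma_n<1$, the coefficient of $\|x-y\|$ may be taken to be $L_\kappa$.*

In particular, every orbit has bounded steps, and any two orbits stay a bounded distance apart.

**Lemma 1.2.** *Let $D\subset H$ be convex, $0<t\le1$ and $c>0$. Suppose $S:D\to D$ satisfies $\|Sx-Sy\|^2\le(1+t)\|x-y\|^2+c$. Then for each $z\in D$ there is $y\in D$ with*
$$\|Sy-y-t(y-z)\|\le8\sqrt c/t.$$

*Proof.* The self-mapping $Gx=(Sx+tz)/(1+t)$ of $D$ satisfies
$$\|Gx-Gy\|\le\frac{(1+t/2)\|x-y\|+\sqrt c}{1+t}.$$
Hence $\limsup_j\|G^{j+1}z-G^jz\|\le2\sqrt c/t$. Take $y=G^jz$ with $j$ large. □

The next two lemmas are known, and we include short proofs.

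**Lemma 1.3** (compare [13, 14]). *If $E\subset\mathbb R^2$ is compact and $f:E\to\mathbb R$ satisfies $|f(x)-f(y)|\le M\|x-y\|^2$, then $f(E)$ has measure zero.*

*Proof.* Covering by discs shows that $f$ maps null sets to null sets, so it suffices to treat the density points of $E$. Fix an integer $p$. If $x$ is a density point and $r\le1$ is small, every point of $B(x,r)$ lies within $r/p$ of $E$. Each $y\in E\cap B(x,r)$ is then joined to $x$ by a chain in $E$ with $p$ steps of length at most $3r/p$. Thus $|f(x)-f(y)|\le9Mr^2/p$.

By Vitali's covering lemma, the density points are covered by such discs whose concentric fifths are disjoint. For these discs $\sum r^2$ is bounded independently of $p$. Now let $p\to\infty$. □

**Lemma 1.4** (see [15]). *There is $f:[0,1]\to\mathbb R^3$ with $|p-q|\lesssim\|f(p)-f(q)\|^2\lesssim|p-q|$.*

*Proof.* To a segment attach the solid double cone with that segment as axis, with tips at its endpoints, and with slope $1/4$. Let $m=4000$. We first construct a self-avoiding lattice path from $0$ to $(m,0,0)$ with $m^2$ edges, all of whose cones lie in the cone of the segment joining these two points.

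Follow the first axis, replacing the part between $1600$ and $2400$ by a planar serpentine with $800$ columns of height $200$. Choose $80000$ vertex-disjoint edges in the columns. Replace each by three sides of a rectangle perpendicular to the plane, of integer height between $0$ and $200$. This adds any prescribed even number of edges up to $2m^2$, so the total can be made $m^2$.

Replace every edge by a similar copy of the path and iterate. The limit curve $f$ maps each basic interval of length $m^{-2j}$ onto a copy of the whole curve with ratio $m^{-j}$, lying in the corresponding cone. This gives the upper bound.

Cones of nonconsecutive edges of the path are disjoint. By self-similarity, the lower bound therefore holds when $p$ or $q$ is an endpoint of $[0,1]$. For general $p\ne q$, rescale the smallest basic interval containing both to $[0,1]$. Then $f(p)$ and $f(q)$ lie either in disjoint cones, or in consecutive cones with common tip $o$. In the latter case $\|f(p)-f(q)\|\gtrsim\|f(p)-o\|+\|f(q)-o\|$. Both cases give the lower bound. □

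We now average the iterates. Let $J_n$ be a geometric random variable with mean $n$, so that $\mathbb P(J_n=j)=n^{-1}(1-1/n)^{j-1}$ for $j\ge1$. Define
$$A_nz=\mathbb E\,d_{J_n}z,\qquad U_n(z)=\mathbb E\|d_{J_n}z\|^2,\qquad g_n=\mathbb E\gamma_{J_n}.$$
These are finite by (1.6), and $g_n\to0$. Averaging (1.5) yields

$$2\langle A_nx-A_ny,x-y\rangle+(1-\kappa)\mathbb E\|d_{J_n}x-d_{J_n}y\|^2\le g_n\|x-y\|^2+c.\tag{1.7}$$

The following lemma is the main tool. It says that large displacements cannot cancel in the mean.

**Lemma 1.5.** *Let $C$ be convex and let $T$ satisfy (1.1). There are $M$ and $n_0$ such that*
$$U_n(z)\le M(1+\|A_nz\|^2),\qquad z\in C,\ n\ge n_0.$$

*Proof.* Write $J=J_n$ and $\pi=\mathbb P(J\le k)$. For $f\ge0$,

$$\mathbb Ef(J)=\pi\,\mathbb E[f(J)\mid J\le k]+(1-\pi)\,\mathbb Ef(J+k).\tag{1.8}$$

If $n\geq 2$ and $k\le n$, it follows that $\mathbb Ef(J+k)\le4\mathbb Ef(J)$. Since $\|d_kz\|\le L\|d_Jz\|+L+\|d_{J+k}z\|$, we obtain $\max_{k\le n}\|d_kz\|\lesssim1+U_n(z)^{1/2}$.

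Call a sequence of pairs $(n,z)$ *degenerate* if $n\to\infty$ and $(1+\|A_nz\|^2)/U_n(z)\to0$. We suppress the index of the sequence. It suffices to show that no degenerate sequence exists.

Given one, divide the norm at each term by $U_n(z)^{1/2}$. Then $U_n(z)=1$, $A_nz\to0$, and the additive constants in (1.5)–(1.7) tend to zero. Moreover, for $x\in C$,

$$\max_{j\le n}\|T^jx-z\|+U_n(x)^{1/2}\lesssim1+\|x-z\|.\tag{1.9}$$

Consider integers $k,\ell\to\infty$ with $k\le n\ell^{-12}$. Call a quantity *negligible* if it is $O(\ell^{-p})$ for every $p$. Call $(k,\ell)$ *admissible* if $\|A_nz\|$, $g_n$, $\gamma_k$ and the additive constants are negligible. The argument has four steps.

*Step 1 (for admissible $(k,\ell)$ there is $y\in C$ such that $\|y-z\|\lesssim\ell$ and $y-z-\ell^8d_ky$ is negligible).* By (1.5), the self-mapping $S=I+(1-\kappa)d_k$ of $C$ satisfies the hypothesis of Lemma 1.2 whenever $\gamma_k\le t\le1$. For each integer $1\le\sigma\le\ell^8$, the choice $t=(1-\kappa)/\sigma$ gives $y_\sigma\in C$ such that $y_\sigma-z-\sigma d_ky_\sigma$ is negligible. Put $R_\sigma=\|y_\sigma-z\|$. Applying (1.5) to $y_\sigma$ and $z$ shows that $R_\sigma\lesssim\sigma$.

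Suppose $\sigma^2\le\ell^8$. Put $y=y_{\sigma^2}$ and $p_i=T^{ik}y_\sigma$ for $0\le i\le\sigma^2$. By (1.9) and (1.6),
$$\|p_i-z\|\lesssim1+R_\sigma,\qquad\|d_kp_i\|\lesssim(1+R_\sigma)/\sigma.$$
Up to a negligible error, (1.5) gives
$$2\langle d_ky,y-p_i\rangle\le2\langle d_kp_i,y-p_i\rangle=\|y-p_i\|^2-\|y-p_{i+1}\|^2+\|d_kp_i\|^2.$$
Sum over $i<\sigma^2$, and let $\bar p$ be the mean of these $p_i$. We get
$$2\langle y-z,y-\bar p\rangle\le\|y-p_0\|^2+O\big((1+R_\sigma)^2\big).$$
Hence $R_{\sigma^2}\lesssim1+R_\sigma$. Three applications give $R_{\ell^8}\lesssim1+R_\ell\lesssim\ell$, so $y=y_{\ell^8}$ has the required properties.

*Step 2 ($\mathbb E\|d_Jy-d_Jz\|^2\to0$ for this $y$).* By Step 1 and (1.6), $\|d_kT^jy\|\lesssim\ell^{-7}$ for all $j$. Apply (1.5), with exponent $k$, to $y$ and $T^Jy$. Up to an error with negligible expectation,
$$2\langle d_ky,d_Jy\rangle\ge2\langle d_kT^Jy,d_Jy\rangle=\|d_{J+k}y\|^2-\|d_Jy\|^2-\|d_kT^Jy\|^2.$$
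Set $\mu=\ell^8\pi/(1-\pi)$ and $W=\mathbb E[\|d_Jy\|^2\mid J\le k]$. Taking expectations and using (1.8), we find
$$2\langle y-z,A_ny\rangle\ge\mu\,(U_n(y)-W)-O(\ell^{-6}).$$
Together with (1.7), this gives

$$(1-\kappa)\mathbb E\|d_Jy-d_Jz\|^2+\mu\,(U_n(y)-W)\le O(\ell^{-6}).\tag{1.10}$$

Since $\mu\lesssim\ell^{-4}$ and $W\lesssim\ell^2$, the assertion follows.

*Step 3 (for every degenerate sequence, $\mathbb E[\|d_Jz\|^2\mid J\le k]\to0$ whenever $k\to\infty$ and $k/n\to0$).* Choose $\ell\to\infty$ so slowly that $(k,\ell)$ is admissible. We have $d_kT^Jz=d_{J+k}z-d_Jz$, and likewise for $y$. Step 2 and (1.8) therefore give $\mathbb E\|d_kT^Jz\|^2\to0$. Applying (1.5) to $z$ and $T^Jz$, we obtain
$$(1-\kappa)\mathbb E\|d_kz-d_kT^Jz\|^2\le2\langle d_kz,A_nz\rangle-2\mathbb E\langle d_kT^Jz,d_Jz\rangle+o(1)=o(1).$$
Thus $d_kz\to0$. The same conclusion holds for the index $j\in[\sqrt k,k]$ that maximizes $\|d_jz\|$. The indices below $\sqrt k$ have conditional probability $o(1)$ and bounded displacement. This proves the assertion.

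*Step 4 (contradiction).* Choose $\ell\to\infty$ so slowly that $\|A_nz\|$, $g_n$, $1/n$, $\sup_{j\ge\sqrt n}\gamma_j$ and the additive constants are negligible. Put $k=\lfloor n\ell^{-12}\rfloor$. Then $(k,\ell)$ is admissible and $\mu\sim\ell^{-4}$.

By Step 2, $U_n(y)\to1$ and $A_ny\to0$, so $(n,y)$ is also degenerate. Step 3, applied to $(n,y)$, gives $W\to0$. Now (1.10) implies $\ell^{-4}=O(\ell^{-6})$, which is false. □

For closed convex $C$, define mappings on all of $H$ by
$$S_n=(I+(1-\kappa)A_n)\circ P_C,\qquad V_n=\frac{S_n-I}{(1-\kappa)n}.$$
On $C$, the mapping $V_n=A_n/n$ is the mean velocity over a time of order $n$. By (1.7) and Jensen's inequality, $\|S_nx-S_ny\|^2\le(1+g_n)\|x-y\|^2+c$. Hence

$$\langle V_nx-V_ny,x-y\rangle\lesssim\frac{g_n\|x-y\|^2+1}{n},\qquad x,y\in H.\tag{1.11}$$

Since $S_nw\in C$, we have $\|S_nw-w\|^2\ge\|S_nw-P_Cw\|^2+\|P_Cw-w\|^2$. Therefore

$$\|w-P_Cw\|\le n\|V_nw\|,\qquad\|A_nP_Cw\|\le n\|V_nw\|.\tag{1.12}$$

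The last lemma shows that a velocity attained at one time scale is almost attained, at another point, at twice that scale.

**Lemma 1.6.** *Let $C$ be closed and convex and let $T$ satisfy (1.1). There are positive constants $M,M_1,t_0,n_0$ with the following property. If $n\ge n_0$ and $M_1(g_n+g_{2n})+n^{-1/2}\le t\le t_0$, then for every $y\in H$ there is $w\in H$ with*
$$\|V_{2n}w-V_ny\|\le M\sqrt t\,(1+\|V_ny\|),\qquad\|w-y\|\le\frac{Mn}{\sqrt t}(1+\|V_ny\|).$$

*Proof.* We shall take $M_1\ge1$ and $t_0\le1$. The implicit constants below depend only on $T$. Put $v=V_ny$ and apply Lemma 1.2 on $H$ to $S_{2n}-2(1-\kappa)nv$. Since $1/(tn)\le t$, we obtain $w$ with

$$V_{2n}w-v=\frac{t(w-y)}{2(1-\kappa)n}+O(t).\tag{1.13}$$

Set $\rho=\|w-y\|/n$, $\Lambda=1+\|v\|+t\rho$ and $z=P_Cw$. By (1.12), (1.13) and Lemma 1.5,
$$\|w-z\|\lesssim n\Lambda,\qquad U_{2n}(z)\lesssim n^2\Lambda^2.$$

Let $K$ be independent of $J_n$, equal to $0$ with probability $1/2$, and otherwise distributed as $J_{2n}$. The generating function of $J_n$ is $s/(n-(n-1)s)$, from which $K+J_n$ has the law of $J_{2n}$. The random point $x=T^Kz$ consequently satisfies
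$$\mathbb EV_nx=V_{2n}z,\qquad\mathbb E\|V_nx\|^2\lesssim\Lambda^2,\qquad\mathbb E\|x-w\|^2\lesssim n^2\Lambda^2.$$
Apply (1.11) to $x$ and $y$, write $x-y=(w-y)+(x-w)$, and take expectations. This gives
$$\langle V_{2n}z-v,w-y\rangle\lesssim n(g_n\rho^2+\Lambda^2).$$

Next, $V_{2n}w-V_{2n}z=(z-w)/(2(1-\kappa)n)$. The projection inequality $\langle w-z,P_Cy-z\rangle\le0$ and (1.12) give
$$\langle z-w,w-y\rangle\le\|z-w\|\,\|P_Cy-y\|\lesssim n^2\Lambda^2.$$
Hence $\langle V_{2n}w-v,w-y\rangle\lesssim n(g_n\rho^2+\Lambda^2)$. Substituting (1.13), we get
$$t\rho^2\le M_2\big(g_n\rho^2+t^2\rho^2+(1+\|v\|)^2\big),$$
where $M_2\ge1$ depends only on $T$. Take $M_1=4M_2$ and $t_0=1/(4M_2)$. Then $t\rho^2\le2M_2(1+\|v\|)^2$, and both conclusions follow. □

## 2. Main Results

**Theorem 2.1.** *Let $C$ be a nonempty subset of $H$ and let $T:C\to C$ satisfy (1.1). Assume one of the following:*

(i) *$\kappa=0$;*

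(ii) *$\dim H\le3$;*

(iii) *$\sum_{n=1}^\infty\gamma_n/n<\infty$.*

*Then $\tau=\lim_n\|T^nx\|/n$ exists and does not depend on $x\in C$. In case (iii), the vectors $u_n=(T^nx-x)/n$ also satisfy*

$$\lim_{n\to\infty}\ \max_{n\le j\le2n}\|u_j-u_n\|=0.\tag{2.1}$$

*Proof.* Independence of $x$ follows from (1.6). The rest of the proof has three steps.

*Step 1 (a variance inequality).* For real $s\ge0$ and $m\ge1$, put
$$\Delta_m(s)=\frac{T^{\lfloor s+m\rfloor}x-T^{\lfloor s\rfloor}x}{m},\qquad u_m=\Delta_m(0).$$
The orbit has bounded steps, so these vectors are uniformly bounded and rounding changes them by $O(1/m)$. For $h\ge1$, (1.1) gives

$$\|\Delta_m(s+h)\|^2\le\|\Delta_m(s)\|^2+\kappa\|\Delta_m(s+h)-\Delta_m(s)\|^2+O(\gamma_{\lfloor h\rfloor}+1/m).\tag{2.2}$$

For an integer $p\geq 2$, the mean of the vectors $\Delta_m(im)$, $0\le i<p$, is $u_{pm}$. Denote their variance by $D(m,p)=p^{-1}\sum_{i<p}\|\Delta_m(im)-u_{pm}\|^2$. Taking $s=0$ and $h=im$ in (2.2) and averaging, we obtain

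$$(1-\kappa)D(m,p)\le\|u_m\|^2-\|u_{pm}\|^2+\kappa\|u_{pm}-u_m\|^2+O\Big(\frac1m+\max_{1\le i<p}\gamma_{\lfloor im\rfloor}\Big).\tag{2.3}$$

*Step 2 (cases (i) and (ii)).* For fixed $m$, we have $u_t-u_{m\lfloor t/m\rfloor}\to0$ as $t\to\infty$. If $\kappa=0$, let first $p\to\infty$ and then $m\to\infty$ in (2.3). This gives $\limsup\|u_n\|\le\liminf\|u_n\|$.

If $\dim H\le3$, the cluster set $K$ of $\{u_n\}$ is compact. It is connected because $u_{n+1}-u_n\to0$. The same two limits in (2.3) give
$$\|w\|^2-\|u\|^2\le\kappa\|w-u\|^2,\qquad u,w\in K.$$
If $0\in K$, this forces $K=\{0\}$. Otherwise, write $w=re$ and $u=r'e'$ with unit vectors $e,e'$ and $r\ge r'>0$. Then $r^2-r'^2\le(r-r')^2+rr'\|e-e'\|^2$, that is,
$$r-r'\le\frac r2\|e-e'\|^2.$$
So on $K$ the radius is a function of the direction, with a quadratic modulus of continuity. Apply Lemma 1.3 in finitely many charts of the two-dimensional sphere. The interval $\{\|u\|:u\in K\}$ then has measure zero, and hence is a point.

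*Step 3 (case (iii)).* For each integer $i\geq1$,
$$\int_1^2\sum_{k\ge0}\gamma_{\lfloor i2^k\theta\rfloor}\,\frac{d\theta}\theta=\int_i^\infty\gamma_{\lfloor t\rfloor}\,\frac{dt}t<\infty.$$
Fix $\theta\in[1,2]$ for which the inner series converges for every $i$. Put
$$m_k=2^k\theta,\qquad a_k=\|u_{m_k}\|^2,\qquad q_k=\|u_{m_{k+1}}-u_{m_k}\|^2.$$
Choose $r$ so large that $p=2^r$ and $\nu=4/((1-\kappa)p)$ satisfy $\nu(r+1)^2\le1$. Below, $e_k$ denotes various nonnegative summable sequences.

For $k\ge r$, let $m=m_{k-r}$ and $N=m_k=pm$. We have
$$\Delta_N(s+m)-\Delta_N(s)=\frac{\Delta_m(s+N)-\Delta_m(s)}p.$$
Apply (2.2) to $\Delta_N$, with $h=m$ and $s=im$, and sum over $i<p$. Since $\Delta_N(N)=2u_{2N}-u_N$, the result is
$$2(a_{k+1}-a_k)+2q_k=\|\Delta_N(N)\|^2-\|u_N\|^2\le\frac4pD(m,2p)+e_k.$$
By (2.3),

$$2(a_{k+1}-a_k)+2q_k\le\nu\Big(a_{k-r}-a_{k+1}+(r+1)\sum_{j=k-r}^kq_j\Big)+e_k.\tag{2.4}$$

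Sum over $k$. The terms in $a_k$ telescope, and the choice of $r$ gives $\sum q_k<\infty$.

By (2.4), the nonnegative numbers $b_k=2a_k+\nu\sum_{j=k-r}^ka_j$ satisfy $b_{k+1}\le b_k+e_k$, so they converge. Since $q_k\to0$, also $a_{k+1}-a_k\to0$. Hence $\{a_k\}$ converges.

Now (2.3) shows that $D(m_{k-j},2^{j+1})\to0$ for every fixed $j$. Thus $u_t-u_{m_{k+1}}\to0$ uniformly over the multiples $t$ of $m_{k-j}$ in $[m_k,m_{k+1}]$. Passing to an arbitrary $t$ in this interval costs $O(2^{-j})$. Letting $j\to\infty$ proves both (2.1) and the convergence of $\|u_n\|$. □

We turn to convergence of the vectors themselves.

**Theorem 2.2.** *Let $C$ be a nonempty closed convex subset of $H$, and let $T:C\to C$ satisfy (1.1) and (1.4). Then there is $v\in H$ such that $T^nx/n\to v$ strongly for every $x\in C$. Moreover,*

$$\|v\|=\lim_{m\to\infty}\ \inf_{z\in C}\frac{\|A_{2^m}z\|}{2^m}.\tag{2.5}$$

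*Proof.* After a translation, assume $0\in C$. Put $p_i=T^i0$ and $u_i=p_i/i$. The proof has four steps.

*Step 1 (choice of parameters).* For $2^k\le n\le2^{k+1}$ we have $\bar\gamma_{2^k}/2\le\bar\gamma_n\le2\bar\gamma_{2^{k+1}}$. So (1.4) is equivalent to $\sum_k\sqrt{\bar\gamma_{2^k}}<\infty$. This implies $\sum\gamma_n/n<\infty$, and Theorem 2.1 gives $\|u_n\|\to\tau$ and (2.1). Also,
$$g_n\le\bar\gamma_n+\sum_{i\ge1}2^ie^{-2^{i-1}}\bar\gamma_{2^in},$$
so $\sum_k\sqrt{g_{2^k}}<\infty$. With $M_1$ from Lemma 1.6, define
$$t_k=\max_{j\ge k}2^{k-j}\big(M_1(g_{2^j}+g_{2^{j+1}})+2^{-j/2}\big).$$
Then $\sum\sqrt{t_k}<\infty$, and $t_j\ge2^{j-k}t_k$ for $j\le k$. Finally, put
$$N_k=\lceil2^kt_k^{-3/4}\rceil,\qquad\zeta_k=\frac2{N_k^2}\sum_{i<N_k}p_i.$$
We have $\limsup\|\zeta_k\|\le\tau$. Fix a weak cluster point $v$ of $\{\zeta_k\}$, so that $\|v\|\le\tau$.

*Step 2 (transport of a velocity to all larger scales).* Let $m$ be large and $z\in C$. Starting from $w_m=z$, apply Lemma 1.6 successively with $n=2^k$ and $t=t_k$. This produces points $w_k$, $k\ge m$, whose velocities $v_k=V_{2^k}w_k$ satisfy
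$$\|v_{k+1}-v_k\|\le M\sqrt{t_k}\,(1+\|v_k\|).$$
Hence $\{v_k\}$ converges strongly to some $v_\infty$, and

$$\|v_\infty-V_{2^m}z\|\le\varepsilon_m(1+\|V_{2^m}z\|),\qquad\varepsilon_m=\prod_{k\ge m}(1+M\sqrt{t_k})-1\to0.\tag{2.6}$$

For fixed $m$ and $z$, the second estimate of Lemma 1.6 gives
$$\|w_k\|=O\Big(\sum_{j\le k}\frac{2^j}{\sqrt{t_j}}\Big)=O\Big(\frac{2^k}{\sqrt{t_k}}\Big)=o(N_k).$$

*Step 3 ($\langle v_\infty,v\rangle\ge\tau^2$).* Write $n=2^k$, $N=N_k$ and $J=J_n$, and let $k\to\infty$. Then $n=o(N)$ and $g_nN/n\to0$. The vectors $V_np_i$ are uniformly bounded. Thus (1.11), applied to $p_i$ and $w_k$, gives

$$\langle V_np_i,p_i\rangle\le\langle v_k,p_i\rangle+o(N)\tag{2.7}$$

uniformly for $i<N$. On the other hand,
$$2\langle V_np_i,p_i\rangle=\frac1n\,\mathbb E\big(\|p_{i+J}\|^2-\|p_i\|^2\big)+O(n),$$
and
$$\sum_{i<N}\big(\|p_{i+J}\|^2-\|p_i\|^2\big)=\sum_{i<J}\big(\|p_{N+i}\|^2-\|p_i\|^2\big)=J\|p_N\|^2+O(J^2N+J^3).$$
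Therefore $2\sum_{i<N}\langle V_np_i,p_i\rangle=\|p_N\|^2+O(nN)$. Summing (2.7) and dividing by $N^2/2$, we get
$$\|u_{N_k}\|^2\le\langle v_k,\zeta_k\rangle+o(1).$$
Since $v_k\to v_\infty$ strongly, the assertion follows.

*Step 4 ($u_n\to v$).* The vector $v$ was chosen independently of $m$ and $z$. By Step 3 and (2.6),

$$\langle V_{2^m}z,v\rangle\ge\tau^2-\tau\varepsilon_m(1+\|V_{2^m}z\|),\qquad z\in C.\tag{2.8}$$

We have $V_n0=\mathbb E[(J_n/n)u_{J_n}]$. The values of $J_n/n$ outside $[1/R,R]$ contribute an amount that tends to zero as $R\to\infty$, uniformly in $n$. So (2.1) implies $V_n0-u_n\to0$.

Taking $z=0$ in (2.8) gives $\liminf\langle u_{2^m},v\rangle\ge\tau^2$. Since $\|u_n\|\to\tau$ and $\|v\|\le\tau$, it follows that $u_{2^m}\to v$. By (2.1), $u_n\to v$, and by (1.6) every orbit has the same limit.

Finally, (2.8) implies $\|V_{2^m}z\|\ge(\tau-\varepsilon_m)/(1+\varepsilon_m)$ for all $z\in C$, while $\|V_{2^m}0\|\to\tau$. This proves (2.5). □

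The next theorem describes the process of [6] without continuity, summability of $\{c_n\}$, or a fixed point. We follow the estimates of [6, Theorem 2.1], but replace the fixed point by a randomly chosen point of an orbit, in the spirit of Chernoff's $\sqrt n$ estimate [16].

**Theorem 2.3.** *Let $C$ be a nonempty closed convex subset of $H$, and let $T:C\to C$ satisfy (1.1) with $\sum\gamma_n<\infty$. Let $\{x_n\}$ be given by (1.2) and (1.3), and put $s_n=\sum_{j<n}j\alpha_j(1+\beta_j)$. Then*
$$\|x_n-T^{\lfloor s_n\rfloor}x_1\|=O(n^{3/2}).$$
*Consequently, $x_n/s_n$ converges strongly to the vector $v$ of Theorem 2.2.*

*Proof.* Put $p_j=T^jx_1$. For a bounded random index $K$, define $\Phi(z,K)=\mathbb E\|z-p_K\|^2$. Since the orbit has bounded steps, (1.1) gives

$$\Phi(T^nz,K+n)\le(1+\gamma_n)\Phi(z,K)+\kappa\|d_nz\|^2+O(n\|d_nz\|+n^2).\tag{2.9}$$

Suppose $0\le K'-K\le2n$. Using an independent coin, let $K''$ equal $K'$ with probability $\theta$ and $K$ otherwise. Expanding squares gives

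$$\begin{aligned}\Phi((1-\theta)z+\theta z',K'')={}&(1-\theta)\Phi(z,K)+\theta\Phi(z',K')\\&-\theta(1-\theta)\|z-z'\|^2+O(n\|z-z'\|).\end{aligned}\tag{2.10}$$

Let $\xi_n,\eta_n$ be independent Bernoulli variables with means $\alpha_n,\beta_n$. Set $K_1=0$ and $K_{n+1}=K_n+n\xi_n(1+\eta_n)$. Write $\Phi_n=\Phi(x_n,K_n)$, $r=\|d_nx_n\|$ and $r'=\|x_n-T^ny_n\|$.

For large $n$, Lemma 1.1 gives $\|T^nx_n-T^ny_n\|\le L_\kappa\beta_nr+L$. Hence $r'$ and $\|d_ny_n\|$ are $O(r+1)$, and
$$\|d_ny_n\|^2\le2L_\kappa^2\beta_n^3r^2+(1-\beta_n)r'^2-\beta_n(1-\beta_n)r^2+O(1).$$
By (2.9) and (2.10),
$$\Phi(y_n,K_n+n\eta_n)\le(1+\gamma_n)\Phi_n-\beta_n(1-\beta_n-\kappa)r^2+O(nr+n^2).$$
Applying (2.9) and (2.10) once more, we obtain
$$\begin{aligned}\Phi_{n+1}\le{}&(1+\gamma_n)^2\Phi_n-\alpha_n\beta_n\big(1-(1+\kappa)\beta_n-2\kappa L_\kappa^2\beta_n^2\big)r^2\\&-\alpha_n\big(1-\alpha_n-\kappa(1-\beta_n)\big)r'^2+O(\gamma_nr^2+nr+n^2).\end{aligned}$$
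By (1.3), the term in $r'^2$ is nonpositive, and the term in $r^2$ is at most $-a^2(1-2b-2L_\kappa^2b^2)r^2$. For large $n$ we conclude that $\Phi_{n+1}\le(1+\gamma_n)^2\Phi_n+O(n^2)$. Thus $\Phi_n=O(n^3)$.

The index $K_n$ has mean $s_n$ and variance $O(n^3)$. Therefore
$$\|x_n-p_{\lfloor s_n\rfloor}\|\le\sqrt{\Phi_n}+O(1+\mathbb E|K_n-s_n|)=O(n^{3/2}).$$
Since $s_n\ge an(n-1)/2$, the last assertion follows from Theorem 2.2. □

Finally, we show that the hypotheses on $\{\gamma_n\}$ cannot be weakened.

**Theorem 2.4.** *Let $\{\gamma_n\}$ be a nonincreasing null sequence.*

(i) *Suppose $\dim H\ge2$ and $\sum\sqrt{\gamma_n}/n=\infty$. Then some $T:H\to H$ satisfies (1.1) with $\kappa=c_n=0$, and the cluster points of $\{T^nx/n\}$ fill a unit circle for every $x$.*

(ii) *Suppose $\dim H\ge4$, $0<\kappa<1$ and $\sum\gamma_n/n=\infty$. Then some $T:H\to H$ satisfies (1.1) with $c_n=0$, and $\{\|T^nx\|/n\}$ diverges for every $x$.*

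*Proof.* (i) Take orthonormal vectors $e_1,e_2$. For $t\ge1$, define
$$\theta(t)=\int_1^t\sqrt{\gamma_{\lfloor s\rfloor}}\,\frac{ds}s,\qquad X(t)=t\big(\cos\theta(t)\,e_1+\sin\theta(t)\,e_2\big).$$
Let $Tx=X(\|x\|+1)$, so that $T^nx=X(\|x\|+n)$. For almost every $t\ge n$ we have $\|X'(t)\|^2=1+\gamma_{\lfloor t\rfloor}\le1+\gamma_n$, which gives (1.1). Since $\theta(n)\to\infty$ and $\theta(n+1)-\theta(n)\to0$, the cluster set is a circle.

(ii) The construction has three steps.

*Step 1 (an arc of velocities).* Take $f$ from Lemma 1.4 and, in $\mathbb R^4\subset H$, put
$$u(p)=\sqrt{1+\varepsilon p}\ \frac{(f(p),1)}{\|(f(p),1)\|},\qquad K=u([0,1]).$$
The quantity $\|u(p)-u(q)\|^2$ is comparable to $|p-q|$, uniformly for $0<\varepsilon\le1$. We can therefore fix $\varepsilon$ so small that

$$\big|\|w\|^2-\|u\|^2\big|\le\frac\kappa4\|w-u\|^2,\qquad u,w\in K.\tag{2.11}$$

Write $u^*=u/\|u\|^2$ and define
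$$\varphi(x)=\max\Big\{0,\ \max_{w\in K}\langle x,w^*\rangle\Big\}.$$
This function is positively homogeneous and $1$-Lipschitz. For $u,w\in K$, (2.11) gives
$$\langle u,u^*-w^*\rangle=\frac{\|w\|^2-\|u\|^2+\|u-w\|^2}{2\|w\|^2}\ge\frac16\|u-w\|^2.$$
Hence $\varphi=1$ on $K$. If $w\in K$ maximizes $\langle Y,w^*\rangle$, the left side is at most $\langle u-Y,u^*-w^*\rangle$. Since $\|u^*-w^*\|\le\|u-w\|$, we get

$$\|u-w\|\le6\|u-Y\|,\qquad u\in K.\tag{2.12}$$

*Step 2 (a curve whose velocity sweeps the arc).* For a small $\eta>0$, put $\delta_k=\eta\sqrt{\gamma_{2^{k+1}}}\le1/2$. Since $\sum\delta_k^2=\infty$, there are $p_k\in[0,1]$, taking each of the values $0$ and $1$ infinitely often, with $\|u(p_{k+1})-u(p_k)\|\le\delta_k$.

Let $Z$ be affine on each interval $[2^k,2^{k+1}]$, with $Z(2^k)=u(p_k)$. For $t\ge1$, set
$$Y(t)=\frac{Z(t)}{\varphi(Z(t))},\qquad X(t)=tY(t).$$
Then $\varphi(X(t))=t$. On $[2^k,2^{k+1}]$ we have $|\varphi(Z)-1|\le\delta_k$. Thus $\|Y(t)-u(p_k)\|$ and, almost everywhere, $t\|Y'(t)\|$ are bounded by an absolute constant times $\delta_k$.

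Let $t\in(2^k,2^{k+1})$ be a point of differentiability, and let $w\in K$ maximize $\langle Y(t),w^*\rangle$. By (2.12), $\|X'(t)-w\|$ is also at most an absolute constant times $\delta_k$. Fix $\eta$ so small that always $2\|X'(t)-w\|^2\le\gamma_{2^{k+1}}$.

The function $s\mapsto s-\langle X(s),w^*\rangle$ is nonnegative and vanishes at $t$. So $X'(t)-w$ is orthogonal to $w$. For $u\in K$, (2.11) now gives
$$\|X'(t)\|^2=\|w\|^2+\|X'(t)-w\|^2\le\|u\|^2+\frac\kappa2\|X'(t)-u\|^2+2\|X'(t)-w\|^2.$$
Since $\|u\|\ge1$, for almost every $t\ge n$ the vector $\xi=X'(t)$ satisfies

$$\|\xi\|^2\le(1+\gamma_n)\|u\|^2+\frac\kappa2\|\xi-u\|^2,\qquad u\in K.\tag{2.13}$$

Condition (2.13) defines an intersection of closed balls. It therefore holds for every average of $X'$ over a subinterval of $[n,\infty)$.

*Step 3 (the mapping).* Let $Tx=X(\varphi(x)+1)$, so that $T^nx=X(\varphi(x)+n)$. To check (1.1), we may assume $\varphi(x)>\varphi(y)$. Choose $u\in K$ with $\varphi(x)=\langle x,u^*\rangle$, and put $\lambda=\langle x-y,u^*\rangle$. Then $0<\varphi(x)-\varphi(y)\le\lambda$. Hence
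$$x-y=\lambda(u+h),\qquad T^nx-T^ny=\lambda\theta\xi,$$
where $h\perp u$, $0<\theta\le1$, and $\xi$ satisfies (2.13). We have
$$\begin{aligned}(1+\gamma_n)\|u+h\|^2+\kappa\|u+h-\xi\|^2&\ge(1+\gamma_n)\|u\|^2+\kappa\big(\|h\|^2+\|u+h-\xi\|^2\big)\\&\ge(1+\gamma_n)\|u\|^2+\frac\kappa2\|u-\xi\|^2\ge\|\xi\|^2.\end{aligned}$$
The inequality between the two extreme terms defines a ball in $\xi$ that contains $0$. So it also holds for $\theta\xi$. Multiplying by $\lambda^2$ gives (1.1) with $c_n=0$.

Finally, $T^{2^k}0/2^k=u(p_k)$ has norm $1$ infinitely often and norm $\sqrt{1+\varepsilon}$ infinitely often. By (1.6), the speed diverges along every orbit. □

**Corollary 2.5.** *Fix $H$ with $\dim H\ge2$, a constant $\kappa\in[0,1)$ and a nonincreasing null sequence $\{\gamma_n\}$. Consider all asymptotically $\kappa$-strict pseudocontractive self-mappings in the intermediate sense, with sequence $\{\gamma_n\}$, of nonempty closed convex subsets of $H$.*

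(i) *The sequence $\{T^nx/n\}$ converges strongly for all such $T$ and all $x$ if and only if $\sum\sqrt{\gamma_n}/n<\infty$.*

(ii) *The sequence $\{\|T^nx\|/n\}$ converges for all such $T$ and all $x$ if and only if $\kappa=0$, or $\dim H\le3$, or $\sum\gamma_n/n<\infty$.*

*Proof.* Monotonicity gives $\gamma_{2^k}\le\bar\gamma_{2^k}\le\sum_{j=0}^k2^{j-k}\gamma_{2^j}$. Hence (1.4) is equivalent to $\sum\sqrt{\gamma_n}/n<\infty$. Now apply Theorems 2.1, 2.2 and 2.4. □
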